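# Escaping Saddle Points without Randomness in Distributed Learning: A Sharp Communication Threshold in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The distributed cubic regularized Newton method of Ghosh et al. (2021) is designed to escape saddle points with no random perturbation and with messages of size $O(d)$. Its stated guarantee stops at curvature $-\epsilon_H$, where $\epsilon_H$ bounds the difference between local and global Hessians. We show that this level is a sharp threshold for all deterministic protocols.

Suppose $m\ge2$ honest workers seek a point with gradient norm at most $\epsilon$ and curvature at least $-\gamma$. Here $\gamma=\sqrt{L_2\epsilon}$, and $L_2$ is the Lipschitz constant of the Hessian. Let $T=\Delta\sqrt{L_2}\,\epsilon^{-3/2}\ge1$ be the iteration bound of centralized cubic Newton, where $\Delta$ is the initial gap, and fix $\eta\in(0,1)$. If $\gamma\ge(1+\eta)\epsilon_H$, then $\tilde O(mdT)$ bits suffice. If $\gamma\le(1-\eta)\epsilon_H$, then $\Omega(md^2T)$ bits are necessary and $\tilde O(md^2T)$ suffice. Below the threshold, it is therefore essentially optimal for every worker to send its whole Hessian in every iteration.

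The lower bound allows arbitrary messages, unlimited local computation and any number of rounds. It assumes $d\gtrsim(T+\log m)^2$, and that $T$, the other Lipschitz constants and the permitted gradient dissimilarity are not too small.

## 1 Introduction

Training data are often spread over many worker machines that talk to one center machine. In Federated Learning the workers are user devices. They can compute a good deal locally, but their uplinks are slow, so the number of bits they send is a principal cost of an algorithm.

For a non-convex loss, a small gradient is not enough, since the point may be a saddle. One remedy is randomness, either as a perturbation of the iterate (Jin et al., 2017) or as the starting vector of an eigenvector routine (Agarwal et al., 2017; Carmon et al., 2018). Another is the cubic regularized Newton method of Nesterov and Polyak (2006). It is deterministic and reaches an approximate local minimum in $O(\epsilon^{-3/2})$ iterations. However, it uses the Hessian, so a direct implementation with $m$ workers in dimension $d$ sends about $md^2$ numbers per iteration.

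Ghosh, Maity, Mazumdar and Ramchandran (2021) proposed a way around this cost. Each worker solves a cubic sub-problem with its own Hessian and sends only the compressed step. The center discards the longest steps, as a defense against Byzantine workers, and averages the others. Their stated bounds decay at the centralized rates down to two floors: the gradient dissimilarity $\epsilon_g$ for the gradient, and the Hessian dissimilarity $\epsilon_H$ for the curvature. They observe that, with honest workers, one more round per iteration removes the first floor. The second remains, so the guarantee does not exclude saddle points whose negative curvature is weaker than the heterogeneity of the data.

This leaves a basic question. Can a better aggregation rule, a better compressor or more interaction lower the curvature floor, while keeping the method deterministic and cheaper than sending Hessians? We show that in high dimension the answer is no, even for an improvement of one percent.

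### 1.1 Our Contributions

We determine, up to one logarithmic factor, the deterministic communication complexity of finding an approximate local minimum below the floor. Suppose the curvature tolerance is at most $(1-\eta)\epsilon_H$, the dimension satisfies $d\gtrsim(T+\log m)^2$, and the other parameters are not too small. Then every deterministic protocol sends $\Omega(md^2T)$ bits (Theorem 1). All three costs of the direct method are needed at once: the number of workers, the size of a Hessian, and the number of iterations.

The constant in front of $\epsilon_H$ is exact. With honest workers and tolerance at least $(1+\eta)\epsilon_H$, a deterministic cubic Newton method that sends only vectors needs $\tilde O(mdT)$ bits (Theorem 2). The complexity thus jumps by a factor of nearly $d$ at $\epsilon_H$.

The main tool is a planting argument based on optimal transport. After the workers have sent $c\,md^2$ bits about their local Hessians, an adversary can still give them a common direction of negative curvature. It can do so without contradicting any message and without creating a second such direction. We use this direction to encode the location of the next saddle point, and repeat $\Omega(T)$ times in the same coordinates.

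**Preliminaries:** Norms are Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. Put $\gamma=\sqrt{L_2\epsilon}$. A point $x$ is an *$\epsilon$-second order stationary point* ($\epsilon$-SOSP) of $f$ if
$$\|\nabla f(x)\|\le\epsilon,\qquad \nabla^2f(x)\succeq-\gamma I .$$

### 1.2 Problem Formulation

Worker $i\in[m]$ holds a twice continuously differentiable loss $f_i:\mathbb R^d\to\mathbb R$. The center holds no data and must output an $\epsilon$-SOSP of $f=\frac1m\sum_if_i$.

**Definition 1 (Protocol).** In a *deterministic protocol*, workers send one bit at a time. The bits sent so far determine who speaks next, or that the protocol stops. Each bit is an arbitrary measurable function of the speaker's loss and the earlier bits. The output is a function of all the bits. The *cost* is the largest number of bits sent on any instance. A *randomized protocol* is a distribution over deterministic ones.

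Every worker sees all earlier bits, so messages from the center are free. The model covers every compressor with a finite encoding and every aggregation rule. It also allows workers to solve non-convex local problems exactly.

## 2 Related Work

**Saddle point avoidance algorithms:** Randomized methods find an $\epsilon$-SOSP with $\tilde O(\epsilon^{-7/4})$ gradients or Hessian-vector products (Agarwal et al., 2017; Carmon et al., 2018). The exponent is optimal for first order oracles (Zhou, 2026; H. Zhang et al., 2026). Simchowitz et al. (2018) prove matrix-vector lower bounds for eigenvectors. Deterministic methods need $\Omega(d)$ such queries to leave a single saddle (Carmon et al., 2021; Dragomir et al., 2026). These oracle bounds do not apply to workers that know their losses completely. Our instance borrows the idea of a gated chain from Carmon et al. (2020).

**Compression:** Hessians can be compressed (Safaryan et al., 2022), reused (Doikov et al., 2023; Adil et al., 2025), or replaced by local Hessians under similarity (Daneshmand et al., 2021). Our upper bound follows this line and uses the standard analysis of inexact cubic Newton steps. Its purpose is to locate the threshold.

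**Byzantine resilience:** Yin et al. (2019) use random perturbations against the saddle point attack. Li et al. (2023) obtain dimension-independent guarantees by robustly estimating full Hessians. Our lower bound uses no faulty worker, so it also binds protocols that tolerate faults.

**Communication lower bounds:** The study of bit complexity in optimization goes back to Tsitsiklis and Luo (1987). Arjevani and Shamir (2015) bound the number of rounds under Hessian similarity for a structured class of methods.

The closest result we know is by Y. Zhang, Wainwright and Jordan (2015). They show that approximately counting the large eigenvalues of a distributed matrix takes $\Omega(d^2)$ bits deterministically and $\tilde O(d)$ bits with randomness. Quadratic bounds are also known for exact linear systems (Vempala et al., 2020) and for null vectors (Dagan et al., 2019). Each of these concerns a single matrix, whereas our bound must exceed the cost of sending all local Hessians once by a factor $T$.

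Babichenko et al. (2019) and Göös and Rubinstein (2018) hide paths in search problems using communication gadgets. We do likewise, with set disjointness. Our adversary tracks an entropy deficiency in the manner of Raz and McKenzie (1999). Converting entropy into distance through a coupling is an idea of Marton (1986).

## 3 Deterministic Distributed Cubic Regularized Newton and its Optimality

The algorithm below has two modes. In *vector mode* no Hessian leaves a worker. In *matrix mode* all Hessians are sent. Rounding always means choosing the nearest point of a fixed finite net, and ties are broken by fixed rules.

> **Algorithm 1: Deterministic Distributed Cubic Regularized Newton**
>
> **Input:** $r=\gamma/L_2$; $\tau=\eta/4$ in vector mode and $\tau=1/4$ in matrix mode; $\iota=\tau^3/100$.
>
> **Initialize** $x=0$, and repeat:
>
> 1. Each worker sends $\nabla f_i(x)$, rounded to within $\iota\epsilon$. Let $\hat g$ be the average.
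> 2. *Vector mode:* worker 1 sets $\hat H=\nabla^2f_1(x)$. *Matrix mode:* each worker sends $\nabla^2f_i(x)$, rounded to within $\gamma/4$, and the center sets $\hat H$ to the average.
> 3. The holder of $\hat H$ computes a global minimizer $s$ of
> $$\hat g^\top s+\tfrac12s^\top(\hat H+2\gamma I)s+\tfrac{L_2}6\|s\|^3. \tag{1}$$
> It announces whether $\|s\|>r/8$, and announces $s$ rounded to within $\iota\epsilon\min\{r/L,1/L_1\}$. The rounded step is added to $x$. If $\|s\|>r/8$, return to step 1.
> 4. *Vector mode:* each worker reports whether $\nabla^2f_i(x)\succeq-\gamma I$. If all do, output $x$. Otherwise the first that does not sends a bottom eigenvector, rounded to a unit vector $v$ within $\tau\gamma/(2L_1)$. *Matrix mode:* recompute $\hat H$ at $x$. If $\hat H\succeq-\frac34\gamma I$, output $x$. Otherwise let $v$ be a unit bottom eigenvector of $\hat H$.
> 5. Recompute $\hat g$ at $x$, choose the sign of $v$ so that $\hat g^\top v\le0$, and set $x\leftarrow x+\tau rv$.

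### 3.1 Theoretical Guarantees

We use the four assumptions of Ghosh et al. (2021), with the dissimilarity bounds imposed at every point.

**Assumption 1.** $f(0)-\inf f\le\Delta$.

**Assumption 2.** The maps $f$, $\nabla f$ and $\nabla^2f$ are Lipschitz with constants $L$, $L_1$ and $L_2$.

**Assumption 3 (Gradient dissimilarity).** $\|\nabla f_i(x)-\nabla f(x)\|\le\epsilon_g$ for all $i,x$.

**Assumption 4 (Hessian dissimilarity).** $\|\nabla^2f_i(x)-\nabla^2f(x)\|\le\epsilon_H$ for all $i,x$.

Define
$$T=\frac{\Delta\sqrt{L_2}}{\epsilon^{3/2}},\qquad \ell=\log\Big(2+T+\frac{L+\epsilon_g}{\epsilon}+\frac{L_1+\epsilon_H}{\gamma}\Big).$$

**Theorem 1 (Lower bound).** For every $\eta\in(0,1)$ there are $c,C>0$ with the following property. Let $m\ge2$ and $\gamma\le(1-\eta)\epsilon_H$, and suppose that
$$T\ge C,\qquad d\ge C(T+\log m)^2,\qquad L_1\ge C\gamma,\qquad \min\{L,\epsilon_g\}\ge C\epsilon\sqrt T. \tag{2}$$
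Consider protocols for finding an $\epsilon$-SOSP on all instances that satisfy Assumptions 1–4.

(a) Every deterministic protocol has cost at least $c\,md^2T$. The same holds for every randomized protocol with failure probability at most $e^{-CmdT}$.

(b) Every randomized protocol that never errs sends at least $c\,md^2$ bits in expectation on some instance.

**Theorem 2 (Upper bounds).** Let Assumptions 1–4 hold and let all workers be honest.

(a) In matrix mode, Algorithm 1 outputs an $\epsilon$-SOSP at cost $O(md^2(1+T)\ell)$.

(b) If $\gamma\ge(1+\eta)\epsilon_H$ with $\eta\in(0,1)$, then in vector mode it outputs an $\epsilon$-SOSP at cost $O_\eta(md(1+T)\ell)$.

**Remark 1 (Comparison with Ghosh et al.).** Consider deterministic methods that also drive the gradient to zero, as the two-round variant of Ghosh et al. is meant to do. In the range (2), their curvature floor $\epsilon_H$ cannot be reduced by any constant factor without paying for a Hessian per worker per iteration. Our proofs do not use their convergence theorem.

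**Remark 2 (The role of randomness).** If a constant failure probability is allowed, the center can run the method of Carmon et al. (2018) on averaged gradients and Hessian-vector products. Up to logarithms, each worker then sends $T\sqrt{L_1/\gamma}$ vectors. Theorem 1 allows $L_1=O(\gamma)$, and in that case randomness saves a factor of nearly $d$.

**Remark 3 (Scope).** The constants deteriorate as $\eta\to0$, and we do not treat $\gamma=\epsilon_H$. We do not claim that Theorem 2(b) is optimal, or that the conditions (2) are the weakest possible.

Two consequences are immediate.

**Corollary 1 (Sending Hessians is optimal).** Under the hypotheses of Theorem 1, the least cost of a deterministic protocol lies between $c\,md^2T$ and $O(md^2T\ell)$. The factor $\ell$ depends on neither $d$ nor $m$.

**Corollary 2 (Vector-sized messages).** Under the same hypotheses, a deterministic protocol in which each worker sends at most $kd$ bits per round needs at least $c\,dT/k$ rounds.

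### 3.2 Outline of the lower bound

The hard loss has one *test block* $y\in\mathbb R^n$ with $n\approx d/2$, and $N\asymp T$ short *address blocks* $x_1,\dots,x_N$. Block $x_j$ has a single well, at a secret address $a_j$. This address is the only common element of two large sets, each held by half of the workers, so it cannot be found by direct search.

Suppose $x_j$ is the last block that sits in its well. Then the loss of each worker in the test block is governed by a subspace that the worker stores under the address $a_j$. If these subspaces nearly share one vector $\zeta$, then $y$ must move to $\pm\zeta$. The vector $\zeta$ carries the label $a_{j+1}$, which pulls $x_{j+1}$ into the next well. The test block is then reused with new subspaces.

The adversary answers as though the current subspaces were independent and random. After $c\,mn^2$ bits it plants $\zeta$. At that moment the protocol knows almost nothing about $a_{j+1}$, and so it has said almost nothing about the subspaces stored there. The argument then repeats.

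## 4 Appendix

We first collect some standard facts, and then prove Theorems 1 and 2.

### 4.1 Some useful facts

For a distribution $\nu$ on a product of copies of $SO(n)$, let $\mathrm{KL}(\nu)$ be its divergence from Haar measure, in nats.

**Fact 1 (Entropy).**

(a) The divergences of the marginals of $\nu$ sum to at most $\mathrm{KL}(\nu)$.

(b) Conditioning on one bit increases the divergence of $\nu$, or of any marginal, by at most $1$ in expectation.

(c) After conditioning on one coordinate drawn from its marginal, the other coordinates have expected divergence at most $\mathrm{KL}(\nu)$.

(d) The $\nu$-probability that the density of $\nu$ exceeds $e^2$ is at most $\mathrm{KL}(\nu)$.

Parts (a)–(c) follow from the chain rule. Part (d) holds because $u\ln u-u+1$ is nonnegative, and is at least $u$ for $u\ge e^2$.

**Fact 2 (Transport).** For $n\ge3$, any $U\sim\nu$ on $SO(n)$ can be coupled with a Haar matrix $U'$ so that $\mathbb E\|U-U'\|_F^2\le 8\,\mathrm{KL}(\nu)/(n-2)$.

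This is Talagrand's inequality under a Ricci curvature bound (Otto and Villani, 2000). The Ricci curvature of $SO(n)$ is $(n-2)/4$ (Anderson et al., 2010, Appendix F). Optimal couplings can be chosen measurably in their marginals (Villani, 2009, Corollary 5.22).

**Fact 3 (Davidson and Szarek, 2001).** Let $G$ be an $n\times k$ standard Gaussian matrix. Then $\|G\|\le\sqrt n+\sqrt k+u$ with probability at least $1-e^{-u^2/2}$. If $k\le n$, then $s_{\min}(G)\ge\sqrt n-\sqrt k-u$ with the same probability.

**Fact 4 (Spheres and nets).**

(a) Let $2\le q\le n-2$. The distance from a fixed unit vector to a uniform $q$-dimensional subspace of $\mathbb R^n$ has density $Zs^{n-q-1}(1-s^2)^{q/2-1}$ on $[0,1]$, with $Z\ge2$. Hence its distribution function satisfies $p(us)\le u^np(s)$ for $u\ge1$, and $p(s)\ge2^{-n}s^{n-q}$ for $s\le1/2$.

(b) The unit vectors within distance $\rho<1$ of $\pm z$, for a unit vector $z\in\mathbb R^n$, have measure at most $\rho^{n-1}$.

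(c) There are at least $e^{b/8}$ unit vectors in $\mathbb R^b$ with pairwise distances at least $1$.

(d) A subset of a ball of radius $R$ in a $D$-dimensional normed space has a $u$-net of size at most $(1+2R/u)^D$.

**Fact 5 (Set intersection).** There is an absolute constant $C_*$ such that the following holds. For all $J$ and $B^*\ge1$ there is a distribution on pairs $X,Y\subseteq[J]$ with $|X\cap Y|=1$, under which every randomized two-party protocol with $B^*$ bits names the common element with probability at most $C_*B^*/J$.

*Proof.* Deciding whether $X\cap Y$ is empty with error $1/3$, under the promise $|X\cap Y|\le1$, takes $\Omega(J)$ bits even with public coins (Kalyanasundaram and Schnitger, 1992; Razborov, 1992). If the claim failed, the minimax theorem would give a protocol that succeeds with probability $s>C_*B^*/J$ on every uniquely intersecting pair. Repeat it $\lceil2/s\rceil$ times and check each answer with two bits. This decides disjointness with at most $9J/C_*$ bits, which is impossible for large $C_*$. ∎

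### 4.2 Proof of Theorem 1

We choose constants $\theta,\delta,\lambda,\Lambda,\epsilon_0$ in this order. Each is sufficiently small, or large in the case of $\Lambda$, in terms of $\eta$ and the earlier ones. None depends on $m$, $d$ or $T$. Put
$$n=\lfloor d/2\rfloor,\quad q=\lceil\theta^2n/2\rceil,\quad \rho=\delta^{1-\theta^2/4},\quad p=p(\delta),\quad K=\lceil e^n/p\rceil,$$
$$b=\lceil\sqrt n\rceil,\qquad J=\lceil e^{b/8}\rceil,\qquad \kappa=1-1/m .$$
Note that $\delta/\rho\to0$ as $\delta\to0$. Let $N$ be an integer with $1\le N\le T$. By (2), we may assume that $n$ is as large as we wish and that
$$n+N(b+1)\le d,\qquad 2^{N+2}\le J^{1/4},\qquad Nmn^2\le J^{1/8}. \tag{3}$$

Fix a set $\mathcal A\subset\mathbb R^b$ of $J$ unit vectors with pairwise distances at least $1$. We call them *addresses*. For $U\in SO(n)$, let $S_U$ be the span of the first $q$ columns and let $P_U$ be the projection onto $S_U$.

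#### Step 1: Planting a common direction

We need a separated, labeled code such that a typical subspace passes near many well-spread codewords of any given label.

**Lemma 1.** There are disjoint sets $\mathcal C_a$, $a\in\mathcal A$, each of at most $K$ unit vectors in $\mathbb R^n$, with the following properties. All the points $\pm\zeta$, for $\zeta\in\bigcup_a\mathcal C_a$, are more than $\rho$ apart. For each $a$, with probability at least $1/2$ over a Haar matrix $U$, the set $Z_a(U)=\{\zeta\in\mathcal C_a:\operatorname{dist}(\zeta,S_U)\le\delta\}$ satisfies
$$|Z_a(U)|\ge\frac{Kp}2,\qquad \sum_{\zeta\in Z_a(U)}\zeta\zeta^\top\preceq\frac{2Kp}qI. \tag{4}$$

*Proof.* We build the sets one at a time. For $\mathcal C_a$, sample $K$ independent uniform unit vectors. Delete each one that is within $\rho$ of $\pm z$ for an earlier vector $z$ of this sample or of an earlier set. By Fact 4, a given vector is deleted with probability at most
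$$JK\rho^{n-1}\le2(2e^2)^n\delta^{\theta^2n/4-1}\le1/100 .$$

Fix $U$, and call a sampled vector *close* if it is within $\delta$ of $S_U$. The number of close vectors is binomial with mean $Kp\ge e^n$. It is therefore at least $3Kp/4$ with probability at least $0.99$.

The matrix $\mathbb E[\zeta\zeta^\top\mathbf 1(\zeta\text{ close})]$ has trace $p$ and is invariant under orthogonal maps that preserve $S_U$. It is thus at most $(p/q)I$. The sum of $\zeta\zeta^\top$ over close vectors has Frobenius variance at most $Kp$. By Chebyshev's inequality, it is at most $(2Kp/q)I$ with probability at least $1-q^2/(Kp)\ge0.99$.

Now let $U$ be Haar. The expected number of vectors that are both close and deleted is at most $Kp/100$. This number is therefore at most $Kp/4$ with probability at least $0.96$. So (4) holds with probability at least $0.9$ over the sample and $U$, and a suitable sample exists. ∎

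Let $U^\circ$ be a Haar matrix conditioned on (4), and let $\zeta$ be uniform in $Z_a(U^\circ)$. Write $\pi_a$ for the law of $\zeta$. The next lemma couples any distribution of subspaces with this same $\pi_a$. That is what allows different workers to agree on one direction.

**Lemma 2 (Planting).** For every $a\in\mathcal A$ and every distribution $\nu$ on $SO(n)$, there is a coupling of $U\sim\nu$ and $\zeta\sim\pi_a$ such that
$$\Pr(\zeta=z\mid U)\le\frac2{Kp}\ \text{ for all }z,\qquad \mathbb E\big(\operatorname{dist}(\zeta,S_U)-\delta\big)_+^2\le\frac{512(\mathrm{KL}(\nu)+1)}{qn}.$$

*Proof.* The law of $U^\circ$ has divergence at most $\ln2$. By Fact 2 and the triangle inequality, an optimal coupling of $U$ and $U^\circ$ has $\mathbb E\|U-U^\circ\|_F^2\le32(\mathrm{KL}(\nu)+1)/n$.

Given $(U,U^\circ)$, draw $\zeta$ uniformly from $Z_a(U^\circ)$. The first claim follows from (4). Also by (4), $\mathbb E[\zeta\zeta^\top\mid U,U^\circ]\preceq(4/q)I$. Now
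$$\operatorname{dist}(\zeta,S_U)\le\delta+\|(P_U-P_{U^\circ})\zeta\|,$$
and the conditional second moment of the last term is at most $\frac4q\|P_U-P_{U^\circ}\|_F^2\le\frac{16}q\|U-U^\circ\|_F^2$. ∎

Planting must not create a second direction of strong negative curvature. Given a unit vector $\zeta$ and a tuple $(U_1,\dots,U_m)$, let $P_i'$ be the projection onto $S_{U_i}\cap\zeta^\perp$, and let $P'=\frac1m\sum_iP_i'$. We say that the tuple

- is *near* $\zeta$ if $\operatorname{dist}(\zeta,S_{U_i})\le\delta+\delta^2$ for all but at most $\delta m$ indices $i$;
- is *spread* at $\zeta$ if $\|P'\|\le1/m+7\theta$;
- *points to* $\zeta$ if it is both near and spread.

Since $\|P_{U_i}-P_i'-\zeta\zeta^\top\|=\operatorname{dist}(\zeta,S_{U_i})$, a tuple that is near $\zeta$ satisfies
$$\Big\|\frac1m\sum_iP_{U_i}-\zeta\zeta^\top-P'\Big\|\le3\delta. \tag{5}$$

**Lemma 3.** Fix $\zeta$. A tuple of independent Haar matrices is near $\zeta$ but not spread at $\zeta$ with probability at most $p^me^{-\theta^3nm/4}$.

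*Proof.* By invariance under rotations that fix $\zeta$, the spaces $S_{U_i}\cap\zeta^\perp$ are independent uniform $(q-1)$-dimensional subspaces of $\zeta^\perp$. They are also independent of the distances $\operatorname{dist}(\zeta,S_{U_i})$. So the two events are independent.

By Fact 4(a), the tuple is near $\zeta$ with probability at most
$$2^m(e^{\delta n}p)^{(1-\delta)m}\le p^m\big[2\,(2e/\delta)^{\delta n}\big]^m. \tag{6}$$

Let $n'=n-1$, so that $q\le\theta^2n'$. Represent $P_i'$ as the projection onto the range of an $n'\times(q-1)$ Gaussian matrix $G_i$. Then $P_i'\preceq G_iG_i^\top/s_{\min}(G_i)^2$. Fact 3 gives two estimates:

- $\|[G_1\cdots G_m]\|\le\sqrt{n'}(1+2\theta\sqrt m)$, except with probability $e^{-\theta^2n'm/2}$;
- $s_{\min}(G_i)\ge\sqrt{n'}(1-2\theta)$ for all but at most $\theta m$ indices, except with probability $2^me^{-\theta^3n'm/2}$.

When both hold and $\theta\le1/100$,
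$$\|P'\|\le\theta+\frac{(m^{-1/2}+2\theta)^2}{(1-2\theta)^2}\le\frac1m+7\theta .$$
So the tuple fails to be spread with probability at most $e^{-\theta^3nm/3}$. Multiply this by (6) and take $\delta$ small. ∎

#### Step 2: The hard losses

Split the workers into two groups, of sizes $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$. Let $c_i\le3$ be $m$ divided by the size of the group of worker $i$. An instance consists of marks and tables.

- **Marks.** For $1\le j\le N$, the first group holds $X_j\subseteq\mathcal A$ and the second holds $Y_j\subseteq\mathcal A$, with $X_j\cap Y_j=\{a_j\}$. We also fix a public address $a_0$.
- **Tables.** Worker $i$ holds a matrix $U_{i,j,a}\in SO(n)$ for each $0\le j<N$ and $a\in\mathcal A$. We call $U_{i,j,a_j}$ its *active entry* at level $j$.

The variables are $y\in\mathbb R^n$, $x_1,\dots,x_N\in\mathbb R^b$ and $t\in\mathbb R^N$. We treat $x_0=a_0$ as a constant. The losses are built from the following functions.

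*Steps and bumps.* Let $\psi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Let $\sigma$ be smooth, odd and constant for large $t$, with $0\le\sigma'\le1$ and $\sigma(t)=t$ on $[-3,3]$. Put $\Sigma(t)=\int_0^t\sigma$ and
$$h(x)=\sqrt{1+\|x\|^2},\qquad \phi(x)=\psi(2-16\|x\|^2),\qquad \omega(x)=(1-4\|x\|^2)_+^4 .$$
Both $\phi$ and $\omega$ vanish for $\|x\|\ge1/2$, and $\phi=1$ for $\|x\|\le1/4$.

*Test functions.* Let $\chi(y)=1-\psi(\theta\ln(\|y\|/2))$, with $\chi(0)=1$. It equals $1$ for $\|y\|\le2$ and has compact support. It also satisfies $\|y\|\|\nabla\chi\|+\|y\|^2\|\nabla^2\chi\|\le C_0\theta$ for an absolute constant $C_0\ge1$. Put
$$Q_U(y)=\tfrac12\chi(y)\,y^\top(I-P_U)y .$$
Let $R$ be a smooth radial function equal to $\frac14(\|y\|^2-1)^2$ on the support of $\chi$. Outside that support, continue it with radial derivative at least $1$ and with bounded first three derivatives.

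*Decoder.* Put
$$\mathbf a(y)=\sum_{a\in\mathcal A}\sum_{\zeta\in\mathcal C_a}\Big[\phi\Big(\frac{y-\zeta}\rho\Big)+\phi\Big(\frac{y+\zeta}\rho\Big)\Big]a .$$
The bumps have disjoint supports. If $\zeta\in\mathcal C_a$, then $\mathbf a(y)=a$ within distance $\rho/4$ of $\pm\zeta$.

*Weights.* Put $g_0=1$ and $g_j=\psi(4t_j-5)$ for $1\le j\le N$. Let $\Gamma_j=\sum_{k=j}^Ng_k$ and $w_j=\psi(\Gamma_j)-\psi(\Gamma_{j+1})$. Then $w_j\ge0$ and $\sum_{j=0}^Nw_j=1$. If every $g_k$ is $0$ or $1$, then $w_j=1$ for the largest $j$ with $g_j=1$.

*Mark functions.* Put $\alpha_j=\sum_{a\in X_j}\omega(x_j-a)$ and $\beta_j=\sum_{a\in Y_j}\omega(x_j-a)$. Both take values in $[0,1]$, and $\alpha_j\beta_j=\omega(x_j-a_j)^2$. Let $\xi_{i,j}$ be $\alpha_j$ if worker $i$ is in the first group, and $\beta_j$ otherwise.

Now define
$$V_{i,j}=\sum_{a\in\mathcal A}\phi(x_j-a)\,Q_{U_{i,j,a}}(y)+\lambda\big[h(x_{j+1}-\mathbf a(y))-h(x_{j+1})\big],$$
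$$F_i=R(y)+\lambda\sum_{j=1}^Nh(x_j)+\sum_{j=0}^{N-1}w_jV_{i,j}+\Lambda\sum_{j=1}^N\Big[\Sigma(t_j)+c_i\big(\tfrac12\xi_{i,j}^2-\sigma(t_j)\xi_{i,j}\big)\Big]. \tag{7}$$
The function $F_i$ depends only on the table and marks of worker $i$. Let $F=\frac1m\sum_iF_i$. When $|t_j|\le3$, the $j$-th term of the last sum in (7) averages to
$$\Lambda\big[\tfrac12(t_j-\alpha_j-\beta_j)^2-\omega(x_j-a_j)^2\big]. \tag{8}$$
So the average loss has a well at $a_j$, although neither group is told $a_j$.

**Lemma 4 (Regularity).** There is $C_1=C_1(\eta)$ such that, for all marks and tables:

(a) $\|\nabla F_i\|\le C_1\sqrt N$, the second and third derivatives of $F_i$ have norm at most $C_1$, and $F(0)-\inf F\le C_1N$;

(b) $\|\nabla^2_{yy}(F_i-F)\|\le\kappa+2C_0\theta$.

Moreover, the gradient of $\sum_jw_jV_{i,j}$ is bounded independently of $\Lambda$ and $N$.

*Proof.* We first show that for every unit direction $u$ and every $k\le3$,
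$$\sum_j|\partial_u^kw_j|=O(1). \tag{9}$$
Fix a point, and let $j_0$ be the least index with $\Gamma_{j_0+1}<1$. For $j<j_0$, the weight $w_j$ and its derivatives vanish at this point. Also $\sum_{j\ge j_0}g_j<2$.

Since $\psi\ge0$ and $\psi''$ is bounded, we have $\psi'^2=O(\psi)$. Cauchy–Schwarz then gives $\sum_{j\ge j_0}|\partial_ug_j|=O(1)$. The sums of second and third derivatives are $O(\sum_ju_j^2)=O(1)$. So the sequence of vectors $(\Gamma_j,\partial_u\Gamma_j,\partial_u^2\Gamma_j,\partial_u^3\Gamma_j)$, for $j_0\le j\le N+1$, is bounded and has bounded total variation. The quantity $\partial_u^k\psi(\Gamma_j)$ is a fixed smooth function of this vector, which proves (9).

By disjointness of supports, each $V_{i,j}$ and its first three derivatives are bounded in terms of $\theta$ and $\rho$. By (9) and the Leibniz rule, the same holds for $\sum_jw_jV_{i,j}$. The rest of (7) is a sum of $N+1$ functions of disjoint blocks of variables. Each has bounded first three derivatives, is bounded below, and is bounded at the origin. This proves (a) and the last claim.

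For (b), the $y$-dependent part of $F_i-F$ is $\frac12\chi(y)y^\top Ey$. Here $E$ is a combination, with nonnegative weights of sum at most $1$, of the matrices $\frac1m\sum_{k\ne i}(P_{U_{k,j,a}}-P_{U_{i,j,a}})$. Hence $\|E\|\le\kappa$. The Hessian of $\frac12\chi(y)y^\top Ey$ has norm at most $\|E\|(1+2C_0\theta)$. ∎

Call an instance *solved* if, for every $0\le j<N$, the tuple of active entries at level $j$ points to some $\zeta_j\in\mathcal C_{a_{j+1}}$.

**Lemma 5 (Landscape).** In a solved instance, every point with
$$\|\nabla F\|\le\epsilon_0,\qquad \nabla^2_{yy}F\succeq-(\kappa-10\theta)I \tag{10}$$
satisfies $\|x_N-a_N\|\le1/4$.

*Proof.* **Each level is on or off.** By Lemma 4, the derivative in $t_j$ gives
$$\sigma(t_j)-\sigma'(t_j)(\alpha_j+\beta_j)=O(1/\Lambda),$$
where the implied constant does not depend on $\Lambda$. Hence $|t_j|<3$, formula (8) applies, and $t_j=\alpha_j+\beta_j+O(1/\Lambda)$. The gradient in $x_j$ then gives $\|\nabla(\omega^2)(x_j-a_j)\|=O(1/\Lambda)$.

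Call level $j\ge1$ *off* if $t_j\le1.2$. In that case $g_j$ vanishes in a neighborhood of the point. Otherwise call it *on*. Then $\alpha_j+\beta_j>1$, which forces $\alpha_j=\beta_j=\omega(x_j-a_j)>1/2$. Wherever $\omega(x)\ge1/2$ we have $\|\nabla(\omega^2)(x)\|\ge16\|x\|$. So $\|x_j-a_j\|=O(1/\Lambda)\le1/4$ and $t_j=2-O(1/\Lambda)$. Consequently $g_j=1$ and $\phi(x_j-a_j)=1$.

We regard level $0$ as on. Let $j$ be the last level that is on. If $j=N$ we are done, so suppose $j<N$. Then $w_j=1$ and all other weights are zero.

**The test block is at $\pm\zeta_j$.** Write $\zeta=\zeta_j$. As a function of $y$, the loss is $R+\frac1m\sum_iQ_{U_{i,j,a_j}}$, plus a term whose gradient and Hessian have norm $O(\lambda/\rho^2)\le\delta$. We also take $\epsilon_0\le\delta$ and $C_0\theta\le1$.

For $\|y\|>2$, the radial derivative of $R+\frac1m\sum_iQ_{U_{i,j,a_j}}$ is at least $1$. Indeed, on the support of $\chi$ it is at least $3\|y\|-C_0\theta\|y\|/2$. Hence $\|y\|\le2$.

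By (5), in this ball the gradient and Hessian in $y$ are within $O(\delta)$, with an absolute constant, of those of
$$\tfrac14\|y\|^4-\tfrac12y^\top(\zeta\zeta^\top+P')y .$$
Write $y=u\zeta+y'$ with $y'\perp\zeta$, and put $s=\|y\|^2$. Recall that $P'\zeta=0$ and $\|P'\|\le1/m+7\theta$. Apply (10) to the gradient along $\zeta$, the gradient along $y'$, and the curvature along $\zeta$. This gives
$$|(s-1)u|=O(\delta),\qquad \big(s-\tfrac1m-7\theta\big)\|y'\|\le O(\delta),\qquad s+2u^2\ge\tfrac1m+9\theta .$$

Suppose $u^2\le\theta/2$. The third inequality gives $s\ge1/m+8\theta$, and the second then gives $\|y'\|=O(\delta/\theta)$. But then $s=u^2+\|y'\|^2<\theta$, a contradiction.

So $u^2>\theta/2$. The first inequality gives $|s-1|=O(\delta/\sqrt\theta)$, and the second gives $\|y'\|=O(\delta)$. Thus $y$ is within $O(\delta/\sqrt\theta)\le\rho/4$ of $\pm\zeta$, and $\mathbf a(y)=a_{j+1}$.

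**The next level cannot be off.** Since level $j+1$ is off, the weights have zero derivative in $t_{j+1}$. Therefore $\Lambda|t_{j+1}-\alpha_{j+1}-\beta_{j+1}|\le\epsilon_0$. With $z=x_{j+1}-a_{j+1}$, it follows that
$$\nabla_{x_{j+1}}F=\lambda\frac z{h(z)}-\Lambda\nabla(\omega^2)(z)+O(\epsilon_0).$$
The first two terms are nonnegative multiples of $z$, so they cannot cancel. For $\epsilon_0$ small compared with $\lambda$, we get $\omega(z)\ge0.9$. Then $t_{j+1}\ge1.7$, contradicting the fact that level $j+1$ is off. ∎

**Rescaling.** Put $\gamma_0=\kappa-10\theta\in[1/4,1]$. For large constants $C_2$ and $C_3$, chosen in this order, let $r_0=C_3\gamma/L_2$ and
$$f_i(y,x,t)=\frac{\gamma r_0^2}{\gamma_0}\,F_i\Big(\frac y{r_0},\frac x{C_2r_0},\frac t{C_2r_0}\Big).$$
By (3) these variables fit in $\mathbb R^d$. The losses ignore any remaining coordinates.

The stretch by $C_2$ shrinks every block of the Hessian other than the $yy$ block. By Lemma 4, for large $C_2$ and small $\theta$,
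$$\|\nabla^2f_i-\nabla^2f\|\le\gamma\,\frac{\kappa+3C_0\theta}{\kappa-10\theta}\le\frac\gamma{1-\eta}\le\epsilon_H .$$
For large $C_3$, the third derivatives are at most $4C_1\gamma/r_0\le L_2$. With constants depending on $\eta$, the Hessians are $O(\gamma)$, the gradients are $O(\epsilon\sqrt N)$, and the initial gap is $O(N\Delta/T)$. So there is $c_2\in(0,1)$ such that, under (2), Assumptions 1–4 hold for all marks and tables whenever $N\le c_2T$.

An $\epsilon$-SOSP of $f$ corresponds to a point with $\|\nabla F\|\le C_2/C_3\le\epsilon_0$ and $\nabla_{yy}^2F\succeq-\gamma_0I$. By Lemma 5, on a solved instance every correct output *identifies* $a_N$: its rescaled block $x_N$ is within $1/4$ of $a_N$.

#### Step 3: The adversary

Put $B=\lfloor c_1mn^2\rfloor$, for a small constant $c_1<1$ that is fixed in Lemma 6. Put
$$B^*=NB+m\lceil\sqrt J\rceil(\lceil\log_2J\rceil+2).$$
The *prior* on instances is as follows. The pairs $(X_j,Y_j)$ are independent, each drawn from the distribution of Fact 5 for the budget $B^*$. All table entries are independent Haar matrices.

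Fix a deterministic protocol and draw the marks from the prior. In the process below, worker $i$ keeps a distribution $\mu_i$ on its table, initially Haar measure. Stage $j$, for $j=0,\dots,N-1$, has two parts.

1. **Talk.** Run the protocol for $B$ more bits, or until it stops. To send a bit, worker $i$ samples it as if its table were drawn from $\mu_i$. It then conditions $\mu_i$ on the value sent.
2. **Plant.** Draw $\zeta_j\sim\pi_{a_{j+1}}$ independently. Let $\nu_i$ be the law under $\mu_i$ of the active entry at level $j$. Each worker independently draws $U_i$ from the coupling of Lemma 2 for $(a_{j+1},\nu_i)$, conditioned on $\zeta=\zeta_j$. It *freezes* its active entry at $U_i$ and conditions $\mu_i$ on this value.

At the end, draw the tables independently from the final distributions $\mu_i$. Almost surely they contain the frozen values, and the protocol run on them produces the bits that were sent.

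Planting correlates the workers. However, given the past, each individual $U_i$ has law $\nu_i$ once $\zeta_j$ is averaged out. Let $\Phi_i$ be the divergence of the unfrozen entries under $\mu_i$. By Fact 1(b) and (c), after any talk or plant step,
$$\mathbb E\sum_i\Phi_i\le NB. \tag{11}$$

Let $\nu_i^0$ be the law of the active entry at level $j$ at the start of stage $j$. We say that stage $j$

- is *fresh* if $\sum_i\mathrm{KL}(\nu_i^0)\le1/10$;
- *succeeds* if the frozen tuple points to $\zeta_j$ and $\pi_{a_{j+1}}(\zeta_j)\ge1/(10K)$.

**Lemma 6.** Conditionally on the marks and on any history in which stage $j$ is fresh, the stage succeeds with probability at least $1/2$.

*Proof.* We exclude four events, each of probability at most $1/10$.

*(i) The tuple is not near $\zeta_j$.* By Fact 1(b), $\mathbb E\sum_i\mathrm{KL}(\nu_i)\le B+1$. By Lemma 2 and Markov's inequality, the expected number of workers with $\operatorname{dist}(\zeta_j,S_{U_i})>\delta+\delta^2$ is at most
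$$\frac{512(B+1+m)}{\delta^4qn}.$$
For small $c_1$ and large $n$ this is at most $\delta m/10$. Apply Markov's inequality again.

*(ii) For some $i$, the density of $\nu_i^0$ at $U_i$ exceeds $e^2$.* Averaged over the bits of this stage and over $\zeta_j$, the matrix $U_i$ has law $\nu_i^0$. Apply Fact 1(d) and freshness.

*(iii) $\pi_{a_{j+1}}(\zeta_j)<1/(10K)$.* This has probability at most $1/10$, because $\mathcal C_{a_{j+1}}$ has at most $K$ elements.

*(iv) None of the above occurs, and the tuple is not spread at $\zeta_j$.* Fix a value of $\zeta_j$ outside (iii). Given the bits, the $U_i$ are independent. By Lemma 2 and Bayes' rule,
$$\Pr(U_i\in\cdot\mid\text{bits},\zeta_j)\le\frac{20}p\,\nu_i(\cdot). \tag{12}$$
The bits of the stage are independent of $\zeta_j$. They are distributed as in a run of the protocol on independent tables drawn from the distributions held at the start of the stage. Hence the average of $\bigotimes_i\nu_i$ over the bits is $\bigotimes_i\nu_i^0$. Outside (ii), this measure is at most $e^{2m}$ times Haar measure. By Lemma 3, event (iv) has probability at most
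$$(20e^2/p)^m\,p^me^{-\theta^3nm/4}\le1/10 .\qquad ∎$$

**Lemma 7.** Each stage fails to be fresh with probability at most $J^{-1/4}$. Also, the probability that the protocol stops during the process with an output that identifies $a_N$ is at most $J^{-1/4}$.

*Proof.* Stage $0$ is always fresh. Fix $1\le j\le N$, and pause the process just before $\zeta_{j-1}$ is drawn.

Up to this moment, the process can be simulated by a randomized two-party protocol on the input $(X_j,Y_j)$, using at most $NB$ bits. Each party plays one group of workers. The marks at the other levels and the vectors $\zeta_0,\dots,\zeta_{j-2}$ are public randomness. This is legitimate because $\mu_i$ is determined by the worker's own marks, its own frozen entries and public information. The address $a_j$ has not yet been used.

For $j=N$, an output that identifies $a_N$ names the common element. Fact 5 and (3) bound the probability of this by $C_*B^*/J\le J^{-1/4}$, which is the second claim.

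For $j<N$, define at the paused moment
$$D_i(a)=\mathbb E_{U\sim\nu_i}\,\mathrm{KL}\big(\text{law of }U_{i,j,a}\text{ under }\mu_i\text{, given }U_{i,j-1,a_{j-1}}=U\big).$$
Worker $i$ can compute these numbers. By Fact 1(a) and (c), $\sum_aD_i(a)\le\Phi_i$. The value about to be frozen has law $\nu_i$. So, by Markov's inequality, the conditional probability that stage $j$ is not fresh is at most $10\sum_iD_i(a_j)$.

Let $\mathcal L_i$ be the list of the $\lceil\sqrt J\rceil$ addresses with the largest values of $D_i$. The two parties can announce all the lists and test every entry for membership in $X_j\cap Y_j$, within a total of $B^*$ bits. By Fact 5, $a_j$ is on some list with probability at most $C_*B^*/J$. If it is on none, then $D_i(a_j)\le\Phi_i/\sqrt J$ for every $i$. By (11) and (3), stage $j$ fails to be fresh with probability at most
$$\frac{C_*B^*}J+\frac{10NB}{\sqrt J}=O(J^{-3/8}\log J)\le J^{-1/4}.\qquad ∎$$

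#### Step 4: Conclusion

*Part (a).* Take $N=\lfloor c_2T\rfloor$, and suppose the deterministic protocol always stops within $NB$ bits. Let $s_j$ be the probability that the first $j$ stages succeed. Lemmas 6 and 7 give $s_{j+1}\ge(s_j-J^{-1/4})/2$, and so $s_N\ge2^{-N}-J^{-1/4}$.

When all stages succeed, the final instance is solved. By Lemma 7 and (3), with probability at least
$$2^{-N}-2J^{-1/4}\ge2^{-N-1},$$
all stages succeed and the output does not identify $a_N$. The protocol errs on such an instance. A correct deterministic protocol therefore has cost greater than $NB\ge c\,md^2T$.

For randomized protocols, compare the process with the one in which each $U_i$ is drawn from $\nu_i$ independently of $\zeta_j$. In the second process the final instance has the prior distribution. When all stages succeed, (12) bounds the likelihood ratio of the first process to the second by $(20/p)^{mN}$. Hence every deterministic protocol of cost at most $NB$ errs, under the prior, with probability at least
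$$2^{-N-1}(p/20)^{mN}>e^{-CmdT},$$
where we used $p\ge(\delta/2)^n$. The prior does not depend on the protocol, so averaging over the coins extends this bound to randomized protocols.

*Part (b).* Take $N=1$. Suppose a protocol that never errs sends at most $B/20$ bits in expectation on every instance. We can fix its coins so that it is correct on almost every instance of the prior and sends at most $B/10$ bits on average.

In stage $0$ the bits have the same law as under the prior. So the protocol stops within this stage with probability at least $9/10$. By Lemmas 6 and 7, with probability at least $\frac12-\frac1{10}-J^{-1/4}>0$, it stops, the stage succeeds, and the output does not identify $a_1$. By the likelihood ratio bound above, the protocol errs on a set of positive prior probability. This is a contradiction. ∎

### 4.3 Proof of Theorem 2

Recall that $r=\gamma/L_2$, so $\epsilon=\gamma r$ and $T=\Delta/(\gamma r^2)$. In both modes, $\|\hat g-\nabla f(x)\|\le\iota\epsilon$ and $\|\hat H-\nabla^2f(x)\|\le\gamma$.

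**The cubic step.** At its minimizer $s$, the model (1) is nonpositive and has zero gradient. The Taylor bounds for a Lipschitz Hessian (Nesterov and Polyak, 2006, Lemma 1) give
$$f(x+s)-f(x)\le\iota\epsilon\|s\|-\frac\gamma2\|s\|^2\le\iota^2\gamma r^2-\frac\gamma4\|s\|^2, \tag{13}$$
$$\|\nabla f(x+s)\|\le\iota\epsilon+3\gamma\|s\|+L_2\|s\|^2. \tag{14}$$
Rounding $s$ changes the loss by at most $\iota\gamma r^2$ and the gradient by at most $\iota\epsilon$.

If $\|s\|>r/8$, the loss falls by at least $(1/256-2\iota)\gamma r^2\ge\tau^3\gamma r^2/5$. Otherwise it rises by at most $2\iota\gamma r^2$, and by (14) the new gradient has norm at most $\epsilon$.

**The curvature test.** Let $H=\nabla^2f(x)$ at the new point.

In vector mode, if every local Hessian is at least $-\gamma I$, then so is their average, and the output is an $\epsilon$-SOSP. Otherwise, before rounding, the reported eigenvector has $v^\top Hv<-\gamma+\epsilon_H\le-2\tau\gamma$. After rounding, $v^\top Hv\le-\tau\gamma$.

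In matrix mode, $\|\hat H-H\|\le\gamma/4$. So either the output satisfies $H\succeq-\gamma I$, or $v^\top Hv\le-\gamma/2\le-\tau\gamma$.

Step 5 then changes the loss by at most $(\iota\tau-\tau^3/2+\tau^3/6)\gamma r^2$. Together with the cubic step, the net decrease is at least $(\tau^3/3-3\iota)\gamma r^2\ge\tau^3\gamma r^2/5$.

Every iteration but the last therefore lowers the loss by at least $\tau^3\gamma r^2/5$. By Assumption 1, there are at most $1+5T/\tau^3$ iterations.

**Counting bits.** Local gradients have norm at most $L+\epsilon_g$, and local Hessians have norm at most $L_1+\epsilon_H$. By (13) and Assumption 1, $\|s\|\le2r\sqrt{T+1}$. By Fact 4(d), each rounded vector takes $O(d(\ell+\log(1/\tau)))$ bits, and each rounded Hessian takes $O(d^2\ell)$ bits.

An iteration sends $O(m)$ vectors and, in matrix mode only, $O(m)$ Hessians. Multiplying by the number of iterations gives both bounds. ∎
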